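\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Local minimizers of the quadratic Wasserstein misfit in the deconvolution of many equal sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic Wasserstein ($W_2$) misfit is convex in the location of one blurred point source. We study its landscape for a known number $N\ge2$ of sources of equal mass, in fixed dimension, for kernels of width $\sigma$ in a class that contains the Gaussian and Laplace kernels. First, we show that every local minimizer lies within $C\sigma\log^6N$ of the true sources in the $W_1$ distance, however the sources are placed. Second, we show that for exact data there are no spurious local minimizers once the sources are separated by $C\sigma\sqrt N\log^3N$. For the Gaussian kernel in dimension at least two, both bounds are optimal up to logarithmic factors: for arbitrarily large $N$, we construct spurious minimizers with error at least $c\sigma/\log^2N$ at separation $c\sigma\sqrt N/\log^{9/2}N$.
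\end{abstract}

\section{Introduction}

Many inverse problems $f(m)=g$ are solved by running a descent method on a misfit between the prediction $f(m)$ and the datum $g$. Such a method can be expected to find only a local minimizer. The resolution that a misfit can guarantee is therefore that of its worst local minimizer.

The quadratic Wasserstein metric was brought into data matching in the hope of removing bad local minimizers~\cite{EF}. The main theoretical support for this hope is convexity under translations and dilations of a signal~\cite{EFY,EY}. Engquist, Ren and Yang~\cite{ERY} observed that, as a consequence, locating one point source from its convolution with any kernel is a convex problem. They also analyzed the resolution of $W_2$ inversion near the solution, and left the description of the global landscape in more realistic settings as an open problem. The convexity argument stops at two sources. Relabeling the sources then produces several global minimizers, and the optimal transport plan may divide each predicted source among many true ones.

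For several sources, local basins of least-squares objectives have been described in~\cite{FC,KFL}. The equivalent problem of fitting an equally weighted Gaussian mixture by likelihood has bad local optima at arbitrarily large separation~\cite{Jin,Chen}. Transport losses have been reported to behave better~\cite{KRH}, and the closest rigorous results that we know are the following. Mena~\cite{Mena} rules out one type of stationary point of an entropic transport loss under a separation condition. Luo and Mixon~\cite{LM} rule out spurious minimizers of an averaged clustering objective in which the assignment does not depend on the noise. M\'erigot, Santambrogio and Sarrazin~\cite{MSS} bound the error of unblurred point clouds whose points are not too close together. None of these bounds the error of all local minimizers of the $W_2$ deconvolution misfit.

The objective of this work is to give such a bound. We consider $N\ge 2$ sources of equal mass in fixed dimension, blurred by kernels of width $\sigma$ from a class containing the Gaussian and Laplace kernels. We prove that at every local minimizer the mean location error is at most $C\sigma\log^6N$. No separation is assumed, and the bound does not depend on the size of the region occupied by the sources. For exact data, all local minimizers are global when the separation exceeds $C\sigma\sqrt N\log^3N$. For Gaussian kernels in dimension at least two, the growth of this threshold is a real effect, and the exponent $1/2$ is sharp.

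The rest of the paper is organized as follows. We set up the problem in Section~\ref{SEC:Setup}. In Section~\ref{SEC:Curv} we show that, at a local minimizer, exchanging mass within the optimal plan can have little effect on the mean destination of each source. In Section~\ref{SEC:Circ} we prove, using electrical networks, that any plan which divides sources over long distances admits an exchange with a large effect. These two facts give the recovery theorems of Section~\ref{SEC:Res}. We construct spurious minimizers in Section~\ref{SEC:Spur}, and conclude in Section~\ref{SEC:Concl}.

\section{Background and problem setup}\label{SEC:Setup}

For $\sigma>0$ and $\Lambda\ge1$, let $\cK(\sigma,\Lambda)$ be the class of positive continuous probability densities $K$ on $\R^d$ with $\int|z|^2K\le\Lambda^2\sigma^2$ for which there is a continuous weight $w:\R^d\to(0,\sigma]$ such that
\begin{gather}
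\frac{K(z')}{K(z)},\ \frac{w(z')}{w(z)}\in[\Lambda^{-1},\Lambda]\qquad\text{whenever } |z'-z|\le w(z),\label{EQ:K1}\\
\inf_{a\in\R}\int|\phi-a|K\le\Lambda\int|\nabla\phi|\,wK\qquad\text{for all locally Lipschitz }\phi.\label{EQ:K2}
\end{gather}

Let $N\ge2$ and $K,K_1,\dots,K_N\in\cK(\sigma,\Lambda)$. For $x\in(\R^d)^N$ we write $m_x=\frac1N\sum_i\delta_{x_i}$. The true locations $y_1,\dots,y_N$ are arbitrary and may coincide. The prediction, the datum and the misfit are
\begin{equation}\label{EQ:Phi}
f(x)=K*m_x,\qquad g=\frac1N\sum_{j=1}^NK_j(\cdot-y_j),\qquad \Phi(x)=\frac12W_2^2(f(x),g).
\end{equation}
Here $W_p^p$ is the minimum of $\E|X-Y|^p$ over all couplings. We call the datum \emph{exact} if $K_j=K$ for all $j$, and a local minimizer \emph{spurious} if it is not global. The letters $c,C$ denote positive constants that depend only on $d$ and $\Lambda$.

\begin{remark}\label{RMK:Kernels}
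Take $\sigma=1$ and $K=e^{-V}$, with $V$ locally Lipschitz. Suppose that, for some $p\ge1$, we have $|\nabla V|\lesssim(1+|z|)^{p-1}$ everywhere and $\partial_rV\gtrsim|z|^{p-1}$ for $|z|\ge r_0\ge1$. Then $K\in\cK(1,\Lambda)$ for some $\Lambda$, with $w=(1+|z|)^{1-p}$. Indeed, \eqref{EQ:K1} is immediate. On each ray, $\int_r^\infty Ks^{d-1}ds\lesssim w(r)K(r)r^{d-1}$ for $r\ge r_0$, so that
\[
\int_r^\infty|\phi(s)-\phi(r)|Ks^{d-1}ds\lesssim\int_r^\infty|\partial_s\phi|\,wKs^{d-1}ds.
\]
Averaging over $r\in(r_0,r_0+1)$ and using the $L^1$ Poincar\'e inequality on the ball of radius $r_0+1$ gives~\eqref{EQ:K2}. This covers the Gaussian and Laplace kernels, and their convolutions with any probability measure on the unit ball, with $\Lambda$ depending only on $d$. Other widths follow by scaling.
\end{remark}

A \emph{labeled coupling} is a random quadruple $(I,Z,J,Z')$ in which $I$ and $J$ are uniform on $\{1,\dots,N\}$, $Z$ has density $K$ given $I$, and $Z'$ has density $K_j$ given $J=j$. Then $X=x_I+Z$ and $Y=y_J+Z'$ have densities $f(x)$ and $g$, and
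\[
P_{ij}=N\,\mathbb P(I=i,\ J=j)
\]
is a doubly stochastic matrix.

By Brenier's theorem~\cite[Theorem 2.12]{V03}, the optimal pair $(X,Y)$ is unique in law and satisfies $Y=\nabla u(X)$ and $X=\nabla u^*(Y)$ for a convex function $u$ and its conjugate $u^*$. Both functions are finite on $\R^d$, because the densities are positive. We label this pair by drawing $I$ given $X$, and independently $J$ given $Y$, by Bayes' rule. Let $P(x)$ be the resulting matrix, and put
\[
D(x)=\E|X-Y|,\qquad v_i(x)=\E[X-Y\mid I=i].
\]
The optimal plan depends weakly continuously on $x$~\cite[Theorem 5.20]{V09}, and its second moments are locally bounded. Hence $P$, $D$ and $v_i$ are continuous. With $\|\xi\|^2=\frac1N\sum_i|\xi_i|^2$, reusing the coupling gives
\[
\Phi(x+\xi)\le\Phi(x)+\E[\xi_I\cdot v_I(x)]+\tfrac12\|\xi\|^2.
\]
Applying this at both $x$ and $x+\xi$ shows that $\Phi$ is $C^1$, with $\nabla_{x_i}\Phi=v_i/N$.

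For $\kappa\ge0$, we say that $\Phi$ has \emph{curvature at least $-\kappa$} at $x$ if, for every $\xi$,
\begin{equation}\label{EQ:Curv}
\Phi(x+\eps\xi)\ge\Phi(x)+\eps\nabla\Phi(x)\cdot\xi-\tfrac\kappa2\eps^2\|\xi\|^2-o(\eps^2)\qquad\text{as }\eps\downarrow0.
\end{equation}
At a local minimizer, $\nabla\Phi=0$ and~\eqref{EQ:Curv} holds with $\kappa=0$.

\section{Curvature of the misfit and exchange of mass}\label{SEC:Curv}

A \emph{circulation} on a doubly stochastic matrix $P$ is a matrix $F$ with zero row and column sums that vanishes wherever $P$ does. If $|F|\le P$ entrywise, then $P\pm F$ are again doubly stochastic, and the mean destination of source $i$ changes by $\pm\sum_jF_{ij}y_j$. We bound these changes in terms of the curvature. To avoid regularity assumptions on the optimal map, we use an interpolation estimate for convex functions, in the spirit of~\cite{DM}.

\begin{lemma}\label{LEM:Convex}
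Let $Z$ have density $K\in\cK(\sigma,\Lambda)$ with weight $w$, and let $v:\R^d\to\R$ be convex. Let $p$ and $G$ be random, with $G\ge v(Z)+p\cdot h-v(Z+h)$ for all $h\in\R^d$. Then, for $0<\rho\le1$ and $a\in\R^d$,
\[
\E\big[w(Z)|p-\nabla v(Z)|\big]\le C\big(\rho^{-1}\E G+\rho\sigma\,\E|\nabla v(Z)-a|\big).
\]
\end{lemma}

\begin{proof}
Consider a line parallel to the $k$-th axis, with coordinate $z$, and let $\mu\ge0$ be the second derivative of $v$ on this line. Taking $h=\pm\rho w e_k$ gives
\[
w\,|p_k-\partial_kv|\le G/\rho+w\,\mu([z-\rho w,z+\rho w]).
\]
Put $A(\rho)=\int Kw\,\mu([z-\rho w,z+\rho w])\,dz$. By Fubini's theorem and~\eqref{EQ:K1}, $A(\rho)$ is bounded above and below by constant multiples of $\rho\int w^2K\,d\mu$. Thus $A(\rho)\le C\rho A(1/2)$. Since $\partial_kv$ is monotone on the line,
\[
w\,\mu([z-w/2,z+w/2])\le2\int_{z-w}^{z+w}|\partial_kv-a_k|.
\]
By~\eqref{EQ:K1} and $w\le\sigma$, it follows that $A(1/2)\le C\sigma\int K|\partial_kv-a_k|$. We integrate over the lines and sum over $k$.
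\end{proof}

\begin{theorem}\label{THM:Exchange}
If $\Phi$ has curvature at least $-\kappa$ at $x$, then every circulation with $|F|\le P(x)$ satisfies
\[
\frac1N\sum_i\Big|\sum_jF_{ij}y_j\Big|^2\le C(1+\kappa)\,\sigma\,(D(x)+\sigma).
\]
\end{theorem}

\begin{proof}
Use the optimal labeled coupling at $x$, with potential $u$. Put $\xi_i=\sum_jF_{ij}y_j$ and $X'=X+\eps\xi_I$, and let $u_\eps$ be the potential at $x+\eps\xi$. Define
\[
G=u_\eps(X')+u_\eps^*(Y)-X'\cdot Y\ge0.
\]
Since $X'$ has density $f(x+\eps\xi)$, Kantorovich duality and~\eqref{EQ:Curv} give
\begin{equation}\label{EQ:Gap}
\E G=\tfrac12\E|X'-Y|^2-\Phi(x+\eps\xi)\le\tfrac12(1+\kappa)\eps^2\|\xi\|^2+o(\eps^2).
\end{equation}
Let $\phi_i(z)=u_\eps(x_i+\eps\xi_i+z)-u(x_i+z)$ and $\psi_j(z)=(u_\eps^*-u^*)(y_j+z)$. From $u(X)+u^*(Y)=X\cdot Y$ we obtain
\begin{equation}\label{EQ:Split}
\eps\,\xi_I\cdot Y=\phi_I(Z)+\psi_J(Z')-G.
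\end{equation}

By the Fenchel--Young inequality, Lemma~\ref{LEM:Convex} applies conditionally on $I=i$, with $v=u_\eps(x_i+\eps\xi_i+\cdot)$, $p=Y$ and $a=x_i+\eps\xi_i$. In this case $\nabla\phi_i=\nabla v-p$. It also applies conditionally on $J=j$, with $v=u_\eps^*(y_j+\cdot)$, $p=X'$ and $a=y_j$. In this case $\nabla\psi_j=\nabla v-p+\eps\xi_I$. In both cases the overall mean of $|\nabla v-a|$ is at most $D(x+\eps\xi)+\Lambda\sigma$. Hence~\eqref{EQ:K2} provides constants $\alpha_i,\beta_j$ such that
\begin{multline}\label{EQ:Osc}
\E|\phi_I(Z)-\alpha_I|+\E|\psi_J(Z')-\beta_J|\\
\le C\Big(\rho^{-1}\E G+\rho\sigma\big(D(x+\eps\xi)+\sigma\big)+\eps\sigma\|\xi\|\Big).
\end{multline}

The variable $s=F_{IJ}/P_{IJ}$ satisfies $|s|\le1$ and $\E[s\mid I]=\E[s\mid J]=0$. Moreover, $\E[s\,\xi_I\cdot y_J]=\|\xi\|^2$ and $\E|\xi_I\cdot Z'|\le\Lambda\sigma\|\xi\|$. We multiply~\eqref{EQ:Split} by $s/\eps$, take expectations, and use~\eqref{EQ:Gap} and~\eqref{EQ:Osc} with $\rho=\eps\tau$. Letting $\eps\downarrow0$ gives, for every $\tau>0$,
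\[
\|\xi\|^2\le C\big((1+\kappa)\|\xi\|^2/\tau+\tau\sigma(D(x)+\sigma)+\sigma\|\xi\|\big).
\]
The choice $\tau=2C(1+\kappa)$ yields the result.
\end{proof}

\section{Circulations on doubly stochastic matrices}\label{SEC:Circ}

We now look for a circulation that changes many rows of $P$ at once. Changing one row is easy, by Birkhoff's theorem. The difficulty is that the changes for different rows must share the same small entries of $P$. The problem is a weighted relative of the existence of nowhere-zero flows~\cite{Seymour}. All constants in this section are absolute.

Graphs are finite and loopless, with oriented edges, and parallel edges are allowed. A flow is a real function on the edges, and a circulation is a flow with zero divergence. The circulations form the orthogonal complement of the gradients $\nabla\psi(e)=\psi(e^+)-\psi(e^-)$. We regard $P$ as a flow from rows to columns on the bipartite graph of its positive entries. The property that we use is that \emph{its divergence is an integer at every vertex}.

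\subsection{An inequality for flows with integer divergence}

We need the localization of electrical flows, discovered by Schild, Rao and Srivastava~\cite{SRS}. The following sharp form and its entropy proof are due to Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS}. We include the argument for completeness.

\begin{lemma}\label{LEM:Local}
Consider a graph with $n$ vertices and resistances $R_e>0$. Let $\Pi$ be the orthogonal projection onto the vectors $R^{-1/2}\nabla\psi$. Then the matrix $(|\Pi_{ee'}|)$ has operator norm at most $2\log n$.
\end{lemma}

\begin{proof}
It suffices to treat a connected graph and to test against a unit vector $\alpha$ with positive entries. Put $m(v)=\frac12\sum_{e\ni v}\alpha_e^2$, a probability measure on the vertices. Let $p_t^v$ be the heat kernel from $v$ of the energy $\sum_e|\nabla\psi(e)|^2/R_e$ on $L^2(m)$. The spectral theorem gives
\[
\Pi_{ee'}=2(R_eR_{e'})^{-1/2}\int_0^\infty\sum_vm(v)\,\nabla p_t^v(e)\,\nabla p_t^v(e')\,dt.
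\]
We have $(a-b)^2\le\frac{a+b}2(a-b)\log\frac ab$ and $\int p_t^v\,dm=1$. The Cauchy--Schwarz inequality therefore gives
\[
\Big(\sum_e\alpha_eR_e^{-1/2}|\nabla p_t^v(e)|\Big)^2\le\sum_e\frac{\nabla p_t^v(e)\,\nabla\log p_t^v(e)}{R_e}=-\frac d{dt}\int p_t^v\log p_t^v\,dm.
\]
Thus $\sum\alpha_e\alpha_{e'}|\Pi_{ee'}|\le2\sum_vm(v)\log(1/m(v))\le2\log n$.
\end{proof}

The next lemma transfers an inequality from circulations to flows that are circulations only modulo one.

\begin{lemma}\label{LEM:Series}
Let $H$ be a set of at most $n$ edges in a graph with $n\ge3$ vertices. Suppose that positive numbers $h_a$ and $R_e$ satisfy
\[
\sum_{a\in H}h_a^2F_a^2\le\sum_{e\notin H}R_eF_e^2\qquad\text{for all circulations }F.
\]
Then every flow $t$ with integer divergence satisfies
\[
\sum_{a\in H}h_a^2\dist(t_a,\mathbb Z)^2\le C\log^4n\sum_{e\notin H}R_et_e^2.
\]
\end{lemma}

\begin{proof}
As $F$ ranges over circulations, $(R_e^{1/2}F_e)_{e\notin H}\mapsto(h_aF_a)_{a\in H}$ defines a contraction $V$ on a subspace. Extend it by zero on the orthogonal complement. We first show that the matrix $(|V_{ae}|)$ has norm at most $C\log^2n$.

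For $\tau>0$, give each $a\in H$ the resistance $\tau^2h_a^2$. The range of ${\rm Id}-\Pi$ is then the graph of $\tau V$ over the subspace. Its off-diagonal block is
\[
M(\tau)=\tau V({\rm Id}+\tau^2V^TV)^{-1}.
\]
For nonnegative unit vectors $\alpha,\beta$, put $\varphi(\tau)=\sum\alpha_a\beta_e\sign(V_{ae})M(\tau)_{ae}$. This function is odd, so Lemma~\ref{LEM:Local} gives $|\varphi|\le2\log n$ on $\R$. It is analytic for $|{\rm Im}\,\tau|<1$. If $|{\rm Im}\,\tau|\le\frac12$ and $0\le s\le1$, then
\[
\Big|\frac{\tau s}{1+\tau^2s^2}\Big|=\frac12\Big|\frac1{\tau s+\mathrm i}+\frac1{\tau s-\mathrm i}\Big|\le2.
\]
In this strip, $|\varphi|\le\|M(\tau)\|_{\rm HS}\le2\sqrt n$. The three-lines theorem now gives $|\varphi|\le C\log n$ for $|{\rm Im}\,\tau|\le1/(2\log n)$. By Cauchy's estimate,
\[
\sum\alpha_a\beta_e|V_{ae}|=\varphi'(0)\le C\log^2n.
\]

Fix $a\in H$. The functional $h_aF_a-\sum_eV_{ae}R_e^{1/2}F_e$ vanishes on circulations, so its coefficients form a gradient $\nabla\psi$. For $\psi(a^-)<\theta<\psi(a^+)$, the only edge of $H$ on the boundary of $\{\psi>\theta\}$ is $a$. The net flow of $t$ through this boundary is an integer. Hence $\dist(t_a,\mathbb Z)$ is at most the sum of $|t_e|$ over the other boundary edges. Integrating in $\theta$, we obtain
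\[
h_a\dist(t_a,\mathbb Z)\le\sum_{e\notin H}|V_{ae}|\,R_e^{1/2}|t_e|.
\]
The norm bound completes the proof.
\end{proof}

\subsection{Reduction to rows with two values}

Let $P$ be an $N\times N$ doubly stochastic matrix, and let $y_1\le\dots\le y_N$ be real numbers. Suppose that resistances $R_{ij}>0$ on its edges satisfy
\begin{equation}\label{EQ:Hyp}
\sum_i\Big(\sum_jF_{ij}y_j\Big)^2\le\sum_{ij}R_{ij}F_{ij}^2\qquad\text{for all circulations }F,
\end{equation}
and put $B=\sum R_{ij}P_{ij}^2$. If $y$ takes only two values on a row, the corresponding term on the left can be represented by one edge, as in Lemma~\ref{LEM:Series}. We show that~\eqref{EQ:Hyp} forces the rows to be close to this case.

For each row $i$, divide $(0,1)$ into consecutive intervals of lengths $P_{i1},\dots,P_{iN}$, which we identify with the edges of the row. Let $q_i$ equal $y_j$ on the $j$-th interval. Its derivative $\mu_i$ is a nonnegative measure with fewer than $N$ atoms. A \emph{system} is a finite family of intervals $S\subset(0,1)$ of positive length, each at distance at least $\eps_S:=64|S|$ from $\{0,1\}$ and from all other members. Define
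\[
b(\mu)=\sup_{\text{systems}}\Big(\sum_S|S|\mu(S)-\max_S|S|\mu(S)\Big).
\]
The next proof combines the Markov property of the energy with a trace count of the kind used in Foster's network theorem~\cite{Foster}.

\begin{lemma}\label{LEM:Branch}
Under~\eqref{EQ:Hyp}, we have $\sum_ib(\mu_i)^2\le CB\log N$.
\end{lemma}

\begin{proof}
Fix a system in every row and discard the intervals of measure zero. At most $N^2$ intervals remain. Subdivide the edges at their endpoints, giving a part of $(i,j)$ of length $P_e$ the resistance $R_e=R_{ij}P_{ij}/P_e$. This preserves~\eqref{EQ:Hyp} and $B$.

\emph{Truncation.} Fix a row $i$. By~\eqref{EQ:Hyp} and duality, there are numbers $\psi_j$ on the columns and $a_{i'}$ on the other rows with
\[
\sum_{e=(i,j)}\frac{(y_j-\psi_j)^2}{R_e}+\sum_{e=(i',j),\ i'\ne i}\frac{(a_{i'}-\psi_j)^2}{R_e}\le1.
\]
Across an interval $S$ of the system, $q_i$ increases through a range of length $\mu_i(S)$. Let $T_S:\R\to[0,1]$ be $0$ below this range, $1$ above it, and affine on it. Let $E_S$ be the value of the displayed sum after $T_S$ is applied to all of $y_j,\psi_j,a_{i'}$. The ranges have disjoint interiors, so $\sum_S\mu_i(S)^2E_S\le1$.

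Put $W_S=\eps_S^2/E_S\in(0,\infty]$, and omit from each row one interval with the largest $W_S$. Writing $\sum'$ for the sum over the other intervals of the row, we have
\[
\Big(\sideset{}{'}\sum\eps_S\,\mu_i(S)\Big)^2\le\sideset{}{'}\sum W_S .
\]
For $T>0$, call $S$ \emph{active} if $W_S\ge T$ and its row contains another interval with this property. We claim that the number $n$ of active intervals satisfies
\begin{equation}\label{EQ:Weak}
nT\le CB.
\end{equation}
It follows that the $k$-th largest of the remaining $W_S$, over all rows, is at most $CB/k$. Summing over $k\le N^2$ then proves the lemma.

\emph{An auxiliary network.} Assume $n>0$. Cut each row at the left endpoints of its active intervals, and make each resulting part a separate vertex, called a \emph{port}. Rows without cuts remain ordinary vertices. Since a cut row has at least two cuts, the number $m$ of ports is at most $3n/2$.

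Increase the resistance of each edge $e$ inside an active $S$ by $T|S|/(\eps_S^2P_e)$. Then $\sum_{e\subset S}1/R_e\le\eps_S^2/T$, and $B$ becomes $B'=B+nT/64^2$. For an active $S$ in row $i$, use the truncated values above on the columns and on all parts of the other rows. On the ports of row $i$, use $0$ to the left of the cut and $1$ to the right. This potential has energy at most $2\eps_S^2/T$. It jumps by one across the cut $S$, and by zero across every other cut.

\emph{The trace count.} Let $A$ be the $m\times m$ matrix of the least energy with prescribed values on the ports. It is a Schur complement of a graph Laplacian, hence a graph Laplacian. Let $j_S\in\R^m$ represent the jump across $S$, and put
\[
Q=\sum_{S\text{ active}}k_S\,j_Sj_S^T,\qquad k_S=18\eps_S^2/T.
\]
Testing with the potential just constructed gives $k_S\,j_S^T(A+Q)^+j_S\ge\frac9{10}$. Since $A+Q$ is a Laplacian, it is at most twice its diagonal as a quadratic form. Its range contains that of $A$. Therefore
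\begin{align}
\frac9{10}n\le\tr Q(A+Q)^+&\le m-\tr A(A+Q)^+\notag\\
&\le m-\frac12\sum_p\frac{A_{pp}}{A_{pp}+Q_{pp}}\le\frac34n+\frac12\sum_p\frac{Q_{pp}}{A_{pp}}.\label{EQ:Trace}
\end{align}

Let $\ell_p$ be the distance from the length of port $p$ to $\mathbb Z$. Then $\ell_p\ge\eps_S$ for each adjacent cut, so $Q_{pp}\le36\ell_p^2/T$. Let $\phi_p$ be the harmonic function equal to $1$ at $p$ and $0$ at the other ports, taken to be zero on components without ports. Its energy is $A_{pp}$. The functions $\phi_p$ are nonnegative with sum at most one, so the sets $\{\phi_p>\frac12\}$ are disjoint. Let $B_p$ be the sum of $R_eP_e^2$ over the edges touching this set. Then $\sum_pB_p\le2B'$.

For $\frac12<\theta<1$, the net flow of $P$ out of $\{\phi_p>\theta\}$ equals the length of $p$ modulo one. Integration in $\theta$ and the Cauchy--Schwarz inequality give $\ell_p/2\le(B_pA_{pp})^{1/2}$. Thus $\sum_pQ_{pp}/A_{pp}\le288B'/T$. Now~\eqref{EQ:Trace} gives $nT\le960(B+nT/4096)$, which is~\eqref{EQ:Weak}.
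\end{proof}

\begin{lemma}\label{LEM:Step}
Every nonzero, nonnegative measure $\mu$ with finite support in $(0,1)$ has an atom $t_*$ such that
\[
\int\dist(t,\{0,t_*,1\})\,d\mu(t)\le Cb(\mu).
\]
\end{lemma}

\begin{proof}
Among half-open dyadic intervals $S$ with $\dist(S,\{0,1\})\ge|S|$, let $S_0$ maximize $|S|\mu(S)$. Let $t_*$ be an atom that is a median of $\mu|_{S_0}$.

Partition $(0,1)\setminus\{t_*\}$ into the maximal dyadic intervals $S$ whose distance from $\{0,t_*,1\}$ is at least $256|S|$. This distance is at most $513|S|$. Two such intervals at distance less than $64$ times the larger length have comparable lengths. Each interval has only a bounded number of such neighbors, so those of positive measure can be divided into $C$ systems. If $S_1$ is the one with the largest $|S|\mu(S)$, then the integral is at most $C(b(\mu)+|S_1|\mu(S_1))$.

Suppose that $S_1$ lies to the right of $t_*$; the other case is symmetric. Put $\ell=\min(|S_1|,|S_0|/256)$, and consider those intervals $(t_*-(k+1)\ell,\,t_*-k\ell]$, $k\ge0$, that meet $S_0$. One residue class of $k$ modulo $65$ carries measure at least $\mu(S_0)/130$. Together with $S_1$ it forms a system. Hence
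\[
b(\mu)\ge\min\big(|S_1|\mu(S_1),\ \ell\mu(S_0)/130\big).
\]
It remains to check that $|S_1|\mu(S_1)\le C\ell\mu(S_0)$. If $|S_1|\ge2^{-12}|S_0|$, this follows from the maximality of $S_0$. Otherwise $\ell=|S_1|$, and the dyadic ancestor of $S_1$ of length $|S_0|/4$ is at distance at least $|S_0|/2$ from $\{0,1\}$. Maximality then gives $\mu(S_1)\le4\mu(S_0)$.
\end{proof}

\subsection{Existence of large circulations}

\begin{theorem}\label{THM:Circ}
Let $P$ be an $N\times N$ doubly stochastic matrix, $N\ge2$, and let $y\in\R^N$. Put $\bar y_i=\sum_jP_{ij}y_j$ and $r_i=\sum_jP_{ij}|y_j-\bar y_i|$. There is a circulation $F$ with $|F|\le P$ and
\[
\sum_i\Big(\sum_jF_{ij}y_j\Big)^2\ge\frac c{\log^6N}\sum_ir_i^2.
\]
\end{theorem}

\begin{proof}
Order the $y_j$, and take any resistances satisfying~\eqref{EQ:Hyp}. Let $t_i$ be given by Lemma~\ref{LEM:Step} for $\mu_i$. Moving each jump of $q_i$ to the nearest of $0,t_i,1$, we obtain
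\[
q_i=\text{const}+h_i\mathbf 1_{(t_i,1)}+\eta_i,\qquad h_i\ge0,\qquad\|\eta_i\|_{L^1}\le Cb(\mu_i).
\]
If $\mu_i=0$, take $h_i=0$ and $\eta_i=0$. Since $t_i$ is an atom, $\eta_i$ has a constant value $\eta_{ij}$ on each edge.

Split each row with $h_i>0$ at $t_i$ into two vertices, joined by a new edge $a_i$. A circulation extends uniquely to the new graph, with $F_{a_i}$ equal to its total on the edges to the right of $t_i$. By the Cauchy--Schwarz inequality,
\[
h_i^2F_{a_i}^2\le2\Big(\sum_jF_{ij}y_j\Big)^2+2\|\eta_i\|_{L^1}\sum_j\frac{|\eta_{ij}|}{P_{ij}}F_{ij}^2.
\]
Lemma~\ref{LEM:Series} therefore applies with $H=\{a_i\}$ and resistances $2R_{ij}+2\|\eta_i\|_{L^1}|\eta_{ij}|/P_{ij}$. The flow equal to $P$ on the old edges and $1-t_i$ on $a_i$ has integer divergence. Hence
\[
\sum_ih_i^2\min(t_i,1-t_i)^2\le C\log^4N\Big(B+\sum_i\|\eta_i\|_{L^1}^2\Big).
\]
Since $r_i\le2h_i\min(t_i,1-t_i)+2\|\eta_i\|_{L^1}$, Lemma~\ref{LEM:Branch} gives $\sum_ir_i^2\le CB\log^5N$.

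Minimizing $B$ subject to~\eqref{EQ:Hyp} is a strictly feasible semidefinite program. Its dual maximizes $\E\sum_i(\sum_jF_{ij}y_j)^2$ over centered Gaussian circulations with $\E F_{ij}^2\le P_{ij}^2$. By strong duality, one such circulation has value at least $c\sum_ir_i^2/\log^5N$. There are at most $N^2$ edges, so $\E\max_{ij}(F_{ij}/P_{ij})^2\le C\log N$. Some realization, divided by $\max_{ij}|F_{ij}|/P_{ij}$, therefore has the required property.
\end{proof}

\section{Resolution analysis of local minimizers}\label{SEC:Res}

\subsection{Arbitrary configurations of sources}

\begin{theorem}\label{THM:Main}
Let $N\ge2$, $K,K_1,\dots,K_N\in\cK(\sigma,\Lambda)$ and $y\in(\R^d)^N$. Every local minimizer $x$ of the misfit~\eqref{EQ:Phi} satisfies
\[
W_1(m_x,m_y)\le C\sigma\log^6N,
\]
where $C$ depends only on $d$ and $\Lambda$. More generally, wherever $\Phi$ has curvature at least $-\kappa$,
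\begin{equation}\label{EQ:Saddle}
W_1(m_x,m_y)\le2\sum_i|\nabla_{x_i}\Phi(x)|+C(1+\kappa)\sigma\log^6N.
\end{equation}
\end{theorem}

\begin{proof}
Let $P=P(x)$ and $D=D(x)$, and define $\bar y_i$ and $r_i$ as in Theorem~\ref{THM:Circ}, now for points of $\R^d$. Applying that theorem to each coordinate, and then Theorem~\ref{THM:Exchange}, gives
\[
(\E r_I)^2\le\E r_I^2\le C(1+\kappa)\sigma(D+\sigma)\log^6N.
\]
In particular, $\E r_I\le D/2+C(1+\kappa)\sigma\log^6N$. We also have
\begin{equation}\label{EQ:Bary}
x_i-\bar y_i=v_i-\E[Z-Z'\mid I=i],
\end{equation}
so that $D\le\E|v_I|+\E r_I+4\Lambda\sigma$. Therefore
\begin{equation}\label{EQ:D}
D\le2\E|v_I|+C(1+\kappa)\sigma\log^6N.
\end{equation}
Finally, $\E|v_I|=\sum_i|\nabla_{x_i}\Phi|$ and $W_1(m_x,m_y)\le\E|x_I-y_J|\le D+2\Lambda\sigma$.
\end{proof}

\paragraph{Meaning of the bound.} The distance $W_1(m_x,m_y)$ is the mean location error under the best matching. By~\eqref{EQ:Saddle}, a stationary point whose error $r$ is much larger than $\sigma\log^6N$ has a direction of negative curvature of size at least $cr/(\sigma\log^6N)$. Stationary points thus become more unstable as their error grows.

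\paragraph{Extended sources and noise.} The shapes $K_j$ need not be known. Let $K$ be a Gaussian or Laplace kernel, and let $m$ be any average of $N$ probability measures, each supported in a ball of radius $\sigma$. By Remark~\ref{RMK:Kernels}, the theorem applies to $g=K*m$ and gives $W_1(m_x,m)\le C\sigma\log^6N$. Each $K_j$ may also be multiplied by any continuous factor with values in $[\frac12,\frac32]$ that preserves its mass, however rapidly that factor oscillates. This changes $\Lambda$ only by a constant factor.

\begin{remark}
There is no such bound for the $L^2$ misfit, even for two Gaussian sources and exact data. Let $y_1=0$ and $k(z)=e^{-|z|^2/4\sigma^2}$. As $|y_2|\to\infty$, that misfit converges locally uniformly, up to an affine normalization, to $k(x_1-x_2)-k(x_1)-k(x_2)$. The lower limit of this function at infinity is $-1$. It is less than $-1.1$ when $x_2=-x_1$ and $k(x_1)=3/4$. For all large $|y_2|$ there is therefore a local minimizer with $|x|\le C\sigma$, whose error is at least $|y_2|/2-C\sigma$.
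\end{remark}

\subsection{Exact recovery of separated sources}

\begin{theorem}\label{THM:Exact}
There is $C_*=C_*(d,\Lambda)$ with the following property. If $N\ge2$, $K\in\cK(\sigma,\Lambda)$, the datum is exact, and
\[
\Delta:=\min_{i\ne j}|y_i-y_j|\ge C_*\sigma\sqrt N\log^3N,
\]
then the local minimizers of $\Phi$ are exactly the permutations of $y$.
\end{theorem}

\begin{proof}
The permutations of $y$ have zero misfit. Let $x$ be any local minimizer. By Birkhoff's theorem, $P(x)=\E M_\pi$ for a random permutation $\pi$ with matrix $M_\pi$. Fix $i$ and a coordinate $k$, and let $s$ be the sign of the $k$-th coordinate of $y_{\pi(i)}-\bar y_i$. Then $F=\frac12\E[(s-\E s)M_\pi]$ is a circulation with $|F|\le P$, and
\[
\sum_jF_{ij}y_j^k=\frac12\sum_jP_{ij}|y_j^k-\bar y_i^k|.
\]
Theorem~\ref{THM:Exchange} and~\eqref{EQ:D} give $r_i^2\le CN\sigma^2\log^6N$. By~\eqref{EQ:Bary}, $|x_i-\bar y_i|\le\Lambda\sigma(1+\sqrt N)$. Thus
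\[
\sum_jP_{ij}|x_i-y_j|\le\eta\Delta,\qquad\eta=C/C_*.
\]
For small $\eta$, each $x_i$ is within $\eta\Delta$ of some $y_j$, and $P_{ij}>\frac12$ for that $j$. Different rows give different columns. After relabeling, $\xi=x-y$ satisfies $|\xi_i|\le\eta\Delta$ for all $i$.

Let $\chi$ be smooth, equal to one on the ball of radius $1/4$, and supported in the open ball of radius $1/2$. Put
\[
\phi(z)=\sum_i\chi\Big(\frac{z-y_i}\Delta\Big)\,\xi_i\cdot(z-y_i),\qquad X_t=y_I+t\xi_I+Z\quad(0\le t\le1).
\]
Then $|\nabla\phi|\le C\sqrt N\|\xi\|$ and $|D^2\phi|\le C\eta$. Moreover, $\nabla\phi(X_t)=\xi_I$ unless $|Z|>\Delta/8$. Chebyshev's inequality gives $\E|\nabla\phi(X_t)-\xi_I|^2\le C\eta^2\|\xi\|^2$. Since $X_0$ has density $g$ and $X_1=X$,
\[
\E\phi(X)-\E\phi(Y)=\int_0^1\E[\nabla\phi(X_t)\cdot\xi_I]\,dt\ge(1-C\eta)\|\xi\|^2.
\]
On the other hand, $\E|X-Y|^2\le\|\xi\|^2$ by optimality, and $\E[\xi_I\cdot(X-Y)]=0$ by stationarity. Taylor's formula gives
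\[
\E\phi(X)-\E\phi(Y)\le\E[(\nabla\phi(X)-\xi_I)\cdot(X-Y)]+C\eta\,\E|X-Y|^2\le C\eta\|\xi\|^2.
\]
Hence $\xi=0$ if $C_*$ is large enough.
\end{proof}

\section{Spurious minimizers for widely separated sources}\label{SEC:Spur}

We now show that both recovery theorems are close to optimal. In the example, the prediction has an extra source at one end of the configuration and lacks one at the other end. The surplus mass travels along many parallel chains of sources. Shifting one entire chain would remove the error. However, a small amount of mass can pass cheaply between the tails of neighboring kernels, and this makes the divided flow stable.

\begin{theorem}\label{THM:Spur}
Let $d\ge2$, let $K$ be the centered Gaussian density with covariance $\sigma^2{\rm Id}$, and let the datum be exact. For arbitrarily large $N$, there are locations $y$ and a spurious local minimizer $x$ of $\Phi$ such that
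\[
\min_{i\ne j}|y_i-y_j|\ge\frac{c\,\sigma\sqrt N}{\log^{9/2}N},\qquad W_1(m_x,m_y)\ge\frac{c\,\sigma}{\log^2N}.
\]
\end{theorem}

\begin{proof}
Take $\sigma=1$. Let $\Delta$ be large and $\lambda=\log\Delta$. All asymptotic notation refers to $\Delta\to\infty$. Choose $L=2^q\asymp\Delta\lambda^2$ and an even integer $h\asymp\lambda^4$. Put
\[
M=qhL\asymp\Delta\lambda^7,\qquad\theta=\frac{c_0}{\Delta\sqrt\lambda},
\]
where $c_0$ is a small constant chosen below.

\medskip\noindent\emph{Step 1: the configuration.} We draw a layered graph in a plane. A vertex in layer $k$ with integer height $z$ has position $\Delta(2k,z)$. Each edge goes to the next layer and changes the height by $\pm1$, so its length is $\ell=\sqrt5\Delta$.

Start with one vertex of height zero. In stage $p=1,\dots,q$, each strand splits into two, one rising and one falling for $h$ layers. The heights are then $h(2r+1-2^p)$, $0\le r<2^p$. During the next $2^ph$ layers, each strand moves away from the axis until its height has doubled, and afterwards alternates one step outward and one step back. These stages form a tree. Next, all $L$ strands rise for $M$ layers; we call these $L$ paths the \emph{channels}. Finally, a mirror image of the tree merges the strands into one last vertex.

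Write $y_i$ for the position of vertex $i$. The true sources, which index the columns, are all vertices but the first. The rows are indexed by all vertices but the last. The two trees have at most $6M/q$ layers, so $N\asymp LM\asymp\Delta^2\lambda^9$. The vertices are $2\Delta$-separated, which gives the claimed separation.

Two strands in one layer differ in height by at least $2h$, unless they are within $h$ layers of their common branch point. It follows that:
\begin{itemize}
\item[(a)] nonadjacent vertices in consecutive layers differ in height by at least $3$;
\item[(b)] vertices within Euclidean distance $h\Delta$ have graph distance at most $3h$, and any two vertices have graph distance at most $4M$.
\end{itemize}
Let $t_e$ be the reciprocal of the number of edges in the layer of $e$. This is a unit flow from the first vertex to the last. Summing over the stages gives
\begin{equation}\label{EQ:Tree}
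\sum_{e\text{ in the trees}}t_e^2\le4qh=\frac{4M}L,\qquad\sum_et_e^2\le\frac{5M}L.
\end{equation}

Let $P$ be doubly stochastic. Its off-diagonal entries also form a unit flow from the first vertex to the last. Call an ordered pair $i\ne j$ a \emph{chord} if it is not a forward edge. Put $d_{ij}=y_j-y_i$, $\delta_e=P_e-t_e$ and
\[
\nu=\sum_{\text{chords}}P_{ij}|d_{ij}|^2.
\]
Let $p_1,\dots,p_L$ be the averages of $P_e$ over the channels. We will trap a minimizer in the region
\begin{equation}\label{EQ:Region}
\nu\le M,\qquad\max_rp_r\le\theta.
\end{equation}

Reroute the flow of each chord along a shortest path of the undirected graph, and let $\rho$ be the sum of these signed flows. By (b),
\begin{equation}\label{EQ:Rho}
|\rho|_2\le C\Big(\sqrt h+\frac{\sqrt M}{h^2}\Big)\frac\nu{\Delta^2},\qquad|\rho|_1\le\frac{4M\nu}{\Delta^2}.
\end{equation}
The flow $\delta+\rho$ is a circulation, with a constant value $\gamma_r$ on channel $r$. Its value on a tree edge is a sum of $Lt_e$ of these numbers. By~\eqref{EQ:Tree},
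\[
|\delta+\rho|_2^2\le5M\sum_r\gamma_r^2\le10M\sum_r(p_r-1/L)^2+10|\rho|_2^2.
\]
Since $M^2/(h^4\Delta^2)\to0$, we conclude that in the region~\eqref{EQ:Region},
\begin{equation}\label{EQ:Delta}
\Delta^2|\delta|_2^2\le CM\Delta^2\sum_r(p_r-1/L)^2+o(\nu).
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound for the cost.} Let $\varphi$ and $\Psi$ be the standard normal density and distribution function. Put $a(t)=\Psi^{-1}(1-t)$ and $\cU(t)=\varphi(a(t))$. Then
\[
\cU'=a,\qquad\cU''=-1/\cU,\qquad\cU(t)=\cU(1-t),
\]
and $\cU(t)\le t\sqrt{2\log(1/t)}\le C\sqrt\lambda\,t+\Delta^{-20}$. A measure of mass $t$ dominated by $K$ has first moment of norm at most $\cU(t)$, since half-spaces are extremal. The terms $\Delta^{-20}$ contribute $o(1)$ to all sums below, because $N$ and the diameter are at most $\Delta^3$.

Consider any $x$ and any labeled coupling whose matrix satisfies~\eqref{EQ:Region}. Let $\cE=\frac N2\E|X-Y|^2$ be its cost. Put
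\[
V=d_{IJ}-Z+Z',\qquad b_i=\sum_jP_{ij}d_{ij},\qquad\zeta_i=\E[Z'\mid I=i].
\]
Since $X-Y=x_I-y_I-V$,
\begin{equation}\label{EQ:Cost}
\cE\ge\frac N2\E|V|^2-\frac12\sum_i|b_i+\zeta_i|^2,
\end{equation}
with equality when $x_i=y_i+b_i+\zeta_i$ for all $i$.

Let $b_i^0$ be the sum of $t_ed_e$ over the edges leaving $i$, and let $\beta_i=\sum_jP_{ij}|d_{ij}|$. Symmetry and subadditivity of $\cU$ give
\begin{equation}\label{EQ:Zeta}
|\zeta_i|\le2\sum_{j\ne i}\cU(P_{ij})\le C\sqrt\lambda\,\beta_i/\Delta+2N\Delta^{-20}.
\end{equation}
We also have
\[
|b-b^0|_2^2\le C\Delta^2|\delta|_2^2+C\nu^2/\Delta^2,\qquad|\beta|_2^2\le C\Delta^2(M/L+|\delta|_2^2)+C\nu^2/\Delta^2.
\]
Using $\sqrt\lambda\,\Delta/L\le C/\lambda$ and $\nu^2/\Delta^2=o(\nu)$, we obtain
\begin{equation}\label{EQ:Mean}
\tfrac12|b+\zeta|_2^2=\tfrac12|b^0|_2^2+b^0\cdot(b-b^0)+O\big(\Delta^2|\delta|_2^2+M/\lambda\big)+o(\nu).
\end{equation}

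For $i\ne j$ and $\omega\ge0$, we have $\frac12|V|^2\ge\omega V\cdot d_{ij}/|d_{ij}|-\frac12\omega^2$. The contribution of $(i,j)$ to $\frac N2\E|V|^2$ is therefore at least
\[
\omega\big(|d_{ij}|P_{ij}-2\cU(P_{ij})\big)-\tfrac12\omega^2P_{ij}.
\]
On chords we take $\omega=|d_{ij}|$, and their total is at least $(\frac12-o(1))\nu-o(1)$. On an edge we take $\omega_e=\ell-2\cU(t_e)/t_e=\ell-O(\sqrt\lambda)$. The bound then equals
\[
\tfrac12t_e\omega_e^2+\Gamma_e\delta_e+2\omega_e\cB_e(P_e),\qquad\cB_e(p)=\int_{t_e}^p\frac{p-s}{\cU(s)}\,ds.
\]
Here $\cB_e$ is convex and nonnegative, and
\[
\Gamma_e=\omega_e(\ell-2a(t_e))-\tfrac12\omega_e^2=\tfrac12\ell^2+O(\Delta\sqrt\lambda).
\]

Let $\tau_k$ be the reciprocal of the number of vertices in layer $k$. For a row $i$ in that layer, $b_i^0=\Delta\tau_k(2,s_i)$, where $s_i=0$ at a split and $s_i=\pm1$ otherwise. The number $e_k=s_i^2$ depends only on $k$. Hence $\Gamma_e-b_i^0\cdot d_e$ depends only on the layer, and can be written as
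\[
\psi_{k+1}-\psi_k=\tfrac12\Delta^2\big(5-2\tau_k(4+e_k)+o(1)\big).
\]
Since $t$ and the off-diagonal part of $P$ have the same divergence, the terms linear in $\delta$ can be transferred to the chords. With $\cE_0=\frac12\sum_et_e\omega_e^2-\frac12|b^0|_2^2$, equations~\eqref{EQ:Cost} and~\eqref{EQ:Mean} give
\begin{equation}\label{EQ:Pre}
\cE\ge\cE_0+\sum_{\text{chords}}P_{ij}c_{ij}+2\sum_e\omega_e\cB_e(P_e)-C\Delta^2|\delta|_2^2-o(\nu)-CM/\lambda.
\end{equation}
For a chord from layer $k$ with $d_{ij}=\Delta(2n,z)$, the coefficient is
\[
c_{ij}=\tfrac12|d_{ij}|^2-b_i^0\cdot d_{ij}-(\psi_{k+n}-\psi_k).
\]

We claim that $c_{ij}\ge c|d_{ij}|^2$. The $o(1)$ terms in $\psi$ contribute $o(|d_{ij}|^2)$ and can be ignored. Note that $\tau_k|s_i|\le\frac12$, and that $\tau_l\le\frac12$ in all interior layers. If $n\le0$, the relevant increments of $\psi$ are nonnegative, so $2c_{ij}/\Delta^2\ge4n^2+z^2-|z|$. This suffices, because $|z|\ge2$ when $n=0$. If $n\ge1$, then
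\[
2c_{ij}/\Delta^2\ge4A+z^2-|z|-n,\qquad A=n^2-n+2\sum_{l=k}^{k+n-1}(\tau_l-\tau_k).
\]
For $n=1$ we have $A=0$, and $|z|\ge3$ by (a). For $n\ge2$ we have $A\ge(n-1)^2$ if $k\ge1$, and $A\ge(n-1)(n-2)+1$ if $k=0$, because $\tau_1=\frac12$. In both cases $4A\ge n^2$. The claim follows.

All channel edges have the same function $\cB_e=\cB$. By Jensen's inequality, the sum of the terms $2\omega_e\cB_e$ in~\eqref{EQ:Pre} is at least $2\Delta M\sum_r\cB(p_r)$. For $0\le p\le\theta$,
\[
\cB(p)\ge\frac{(p-1/L)^2}{2\,\cU(\theta)}\ge\frac{c\Delta}{c_0}(p-1/L)^2.
\]
For small $c_0$, half of this sum absorbs the first term on the right of~\eqref{EQ:Delta}. Thus
\[
\cE\ge\cE_0+c\nu+\Delta M\sum_r\cB(p_r)-CM/\lambda.
\]
Finally, $\theta L\asymp\lambda^{3/2}$, so $\cB(\theta)\ge c\theta\log(\theta L/2)/\sqrt\lambda\ge c\log\lambda/(\Delta\lambda)$. Therefore
\begin{equation}\label{EQ:Barrier}
\cE\ge\cE_0+c\,\frac{M\log\lambda}\lambda\qquad\text{if either inequality in~\eqref{EQ:Region} is an equality.}
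\end{equation}

\medskip\noindent\emph{Step 3: a competitor below the barrier.} We construct a labeled coupling with $P_e=t_e$ and no chords. On an edge in a splitting or merging layer, take $Z=Z'$ with law $K$. Its contribution to $\frac N2\E|V|^2$ exceeds $\frac12t_e\omega_e^2$ by $O(t_e\Delta\sqrt\lambda)$. There are $2q$ such layers, so the total excess is $o(M/\lambda)$.

On any other edge, let $Z$ be conditioned on $Z\cdot d_e/\ell>a(t_e)$, and let $Z'$ be its reflection in $d_e^\perp$. The contribution is
\[
\tfrac12t_e\omega_e^2+2t_e{\rm Var}(Z\cdot d_e/\ell)\le\tfrac12t_e\omega_e^2+\frac{Ct_e}{1+a(t_e)^2}.
\]

At an interior vertex in layer $k$, the unused parts of the row and of the column both have mass $1-\tau$, where $\tau=\tau_k$. We couple them optimally. After normalization, each is either $K$ or $K$ conditioned on a half-space of mass $1-\tau$. Put $a=a(\tau)\ge0$. The inequality $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$ of~\cite[Theorem 1]{Peyre}, applied in the normal direction, bounds the squared distance of either part from $K$ by
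\[
16\tau^2\int_{-\infty}^a\frac{\Psi^2}\varphi+4\int_a^\infty\frac{(1-\Psi)^2}\varphi\le\frac{C\tau}{1+a^2}.
\]
Here we used $\varphi(z)\asymp(1+z)(1-\Psi(z))$ for $z\ge0$. The triangle inequality gives the same bound for the diagonal contribution.

These errors total $O(1)$ in each tree layer and $O(1/\lambda)$ in each channel layer, since $a(1/L)^2\asymp\lambda$. Choose $x^0$ to give equality in~\eqref{EQ:Cost}. By~\eqref{EQ:Mean}, the competitor has cost
\begin{equation}\label{EQ:Comp}
\cE\le\cE_0+CM/\lambda.
\end{equation}

\medskip\noindent\emph{Step 4: the minimizer.} Every mixture of the competitor and the optimal labeled coupling at $x^0$ satisfies~\eqref{EQ:Comp}. By~\eqref{EQ:Barrier}, this segment of couplings cannot leave the region~\eqref{EQ:Region}. Thus the closed set of those $x$ for which $P(x)$ satisfies~\eqref{EQ:Region} contains $x^0$. The function $\Phi$ is coercive, so it has a minimizer $x$ on this set. By~\eqref{EQ:Barrier} and~\eqref{EQ:Comp}, both inequalities are strict for $P(x)$. Since $P$ is continuous, $x$ is a local minimizer of $\Phi$.

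It remains to bound its error. Stationarity gives $x_i=y_i+b_i+\zeta_i$. All sums below run over the channel edges $e=(i,j)$. From $\sum_r\gamma_r=0$ and~\eqref{EQ:Rho}, we have $\sum P_e=M+o(M)$. From~\eqref{EQ:Delta} and $L\theta^2\to0$, we have $\sum P_e^2=o(M)$. By~\eqref{EQ:Zeta} and $\nu\le M$,
\[
\sum|x_i-y_i-P_ed_e|=o(M\Delta).
\]
The point $y_i+P_ed_e$ is at distance at least $c\Delta P_e(1-P_e)$ from every vertex. Consequently
\[
W_1(m_x,m_y)\ge\frac{cM\Delta}N\ge\frac c{\lambda^2}\ge\frac c{\log^2N}.
\]
Gaussian convolution is injective, so $\Phi(x)>0=\Phi(y)$, and $x$ is spurious.
\end{proof}

\section{Concluding remarks}\label{SEC:Concl}

We have described what remains of the convexity of the $W_2$ misfit when one source is replaced by $N$ equal sources. For kernels in $\cK(\sigma,\Lambda)$ and in fixed dimension, every local minimizer recovers the sources, on average, to within the kernel width times a power of $\log N$. Exact recovery at all local minimizers is a much stronger demand. For exact Gaussian data in dimension $d\ge2$, the separation that guarantees it is $\sigma\sqrt N$ up to logarithmic factors.

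The powers of the logarithms are unlikely to be optimal, and we do not know whether Theorem~\ref{THM:Main} holds with no logarithm at all. The construction in Theorem~\ref{THM:Spur} needs two dimensions and says nothing about the line.

The proofs use equality of the masses through the integer divergence of $P$. Sources whose masses are multiples of $1/N$ are covered by Theorem~\ref{THM:Main}, since locations may coincide. General unknown amplitudes, noise that changes the masses, and compactly supported or signed kernels are not covered. It would also be useful to turn the estimate~\eqref{EQ:Saddle} into a convergence rate for a descent method.

\end{document}
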